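# Random Projections for Clustering beyond the Trace Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means objective is the trace of the within-cluster scatter matrix. We ask whether random projections also work for criteria that depend on the shape of this matrix, such as its regularized log-determinant, or the Schatten $p$-norm of the residual for $p<2$. A projection destroys the values of these criteria. We prove that it nevertheless preserves their near-optimal partitions. If the points are multiplied by a random sign matrix with $t=O(k/\varepsilon+\log k/\varepsilon^2)$ columns, then with constant probability every optimal $k$-partition of the projected points is a $(1+\varepsilon)$-approximation for the original points. Both terms are necessary. In particular, every constant approximation factor requires $\Omega(k)$ dimensions, whereas $O(\log k)$ suffice for $k$-means. For $p>2$, no dimension independent of the number of features suffices.

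## 1 Introduction

Let the rows of $A\in\mathbb R^{n\times d}$ be $n$ points, and let $X$ be the normalized indicator matrix of a partition of them into $k$ clusters. The *within-cluster scatter matrix* is
$$W_X=A^\top(I-XX^\top)A .$$
The $k$-means problem minimizes $\operatorname{tr}W_X=\|A-XX^\top A\|_F^2$. Boutsidis, Zouzias and Drineas [1] showed that one can multiply $A$ by a random sign matrix, cluster the product, and use the resulting partition for $A$.

The trace is only one of the classical criteria built from $W_X$. Friedman and Rubin [7] proposed the determinant, which is the likelihood criterion for Gaussian clusters with a common unknown covariance [17]. When $d$ is large it has to be regularized, and it becomes $\ln\det(I+W_X/\lambda)$. Replacing the Frobenius norm by a Schatten norm, such as the nuclear norm, gives the criterion $\operatorname{tr}W_X^{p/2}$. Does the algorithm of [1] work for these criteria, and with how many dimensions?

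There are reasons for doubt. Random projections make eccentric clusters rounder [5], and eccentricity is what these criteria measure. Moreover, estimating the nuclear norm of an $n\times n$ matrix takes nearly $n^2$ linear measurements [18]. We show that the algorithm does work (Theorem 1), and we determine the dimension up to constant factors (Theorem 8).

The closest earlier results are the following. *(i)* For the trace, the factor $2+\varepsilon$ of [1] was improved to $1+\varepsilon$ by Cohen et al. [4], and the dimension was reduced to $O(\log(k/\varepsilon)/\varepsilon^2)$ by Makarychev, Makarychev and Razenshteyn [13]. *(ii)* For $p<2$, Li and Woodruff [10] use data-dependent sampling to approximate the sum of the $p$-th powers of the top $k/\varepsilon$ singular values of every rank-$k$ residual. Unconstrained low-rank approximation of operator monotone matrix functions is treated in [15]. *(iii)* Magen and Zouzias [12] preserve the normalized volumes of all subsets of at most $k$ points in $O(k/\varepsilon+\log n/\varepsilon^2)$ dimensions.

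| Year | Ref. | Method | Criterion | Dimensions | Accuracy |
|---|---|---|---|---|---|
| 2010 | [1] | RP | trace | $O(k/\varepsilon^2)$ | $2+\varepsilon$ |
| 2015 | [4] | RP | trace | $O(k/\varepsilon^2)$ | $1+\varepsilon$ |
| 2019 | [13] | RP | trace | $O(\log(k/\varepsilon)/\varepsilon^2)$ | $1+\varepsilon$ |
| 2020 | [10] | sampling | Schatten, $p<2$ (top terms) | $\tilde O(k^{2/p})\,\mathrm{poly}(1/\varepsilon)$ | $1+\varepsilon$ |
| 2027 | This paper | RP | log-det; Schatten, $p<2$ | $\Theta(k/\varepsilon+\log k/\varepsilon^2)$ | $1+\varepsilon$ |

*Table 1: Dimension reduction for criteria based on $W_X$. RP stands for random projection.*

Compared with *(i)*, we handle nonlinear functions of $W_X$, and we show that the logarithmic dependence on $k$ fails for every $p\ne2$. Compared with *(ii)*, our map is oblivious and its dimension is linear in $k$. Compared with *(iii)*, our bound is independent of $n$, although a determinant involves volumes of all orders. We know of no earlier worst-case guarantee for random projections under the determinant criterion.

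## 2 Preliminaries

Throughout, $k\ge2$. An indicator matrix $X$ has one column for each of at most $k$ nonempty clusters. Its entry $X_{ij}$ is $1/\sqrt{z_j}$ if point $i$ lies in cluster $j$, which has size $z_j$, and is zero otherwise.

**Definition 1 (Clustering with a spectral criterion).** A function $f:[0,\infty)\to[0,\infty)$ is *admissible* if
$$f(s)=\int_0^\infty \ln(1+s/\lambda)\,\nu(d\lambda)$$
for a nonnegative measure $\nu$ on $(0,\infty)$. Given $A$ and $k$, the problem is to find an indicator matrix $X_{opt}$ minimizing $F(A,X)=\operatorname{tr}f(W_X)$.

A point mass $\nu$ gives the log-determinant. For $0<p<2$, a multiple of $\lambda^{p/2-1}d\lambda$ gives $f(s)=s^{p/2}$. Then $F$ is the $p$-th power of the Schatten $p$-norm of $A-XX^\top A$.

### 2.1 Approximation algorithms

**Definition 2.** A *$\gamma$-approximation algorithm* returns, with probability at least $1-\delta_\gamma$, an indicator matrix $X$ with $F(A,X)\le\gamma F(A,X_{opt})$.

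Our result is a reduction and may be combined with any such algorithm. We make no claim about the complexity of the reduced problem.

### 2.2 Notation

The rows of $A$ are $x_1,\dots,x_n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants, and $\kappa$ denotes a number of the form $k^C$. All three may change from line to line.

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A^\top A$, and let $\Pi_m$ project onto the top $m$ eigenvectors. We append zero columns to $A$ if necessary. For a *scale* $\lambda>0$, put $h_\lambda(s)=s/(s+\lambda)$ and
$$H_X=h_\lambda(W_X),\qquad H_0=h_\lambda(A^\top A),\qquad L_X=\ln\det(I+W_X/\lambda),$$
$$N_m=(I-\Pi_m)H_0,\qquad \tau=\operatorname{tr}N_k,\qquad J=\Pi_k+N_k .$$
We display the argument $\lambda$ only when needed. Thus $F(A,X)=\int L_X\,d\nu$. Let $\rho=\min_X\operatorname{tr}W_X$ be the optimal $k$-means cost.

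The matrix $A^\top A-W_X$ is positive semidefinite of rank at most $k$. Since $h_\lambda(W)=I-\lambda(W+\lambda I)^{-1}$, the same is true of $H_0-H_X$. Together with eigenvalue interlacing, this gives
$$H_X\preceq H_0\preceq J,\qquad \tau\le\operatorname{tr}H_X\le L_X,\qquad L_X\ge\ln(1+\rho/\lambda).\tag{1}$$

### 2.3 Random projections

Let $R$ be a $d\times t$ matrix of independent uniform entries $\pm1/\sqrt t$. Set
$$\Delta=RR^\top-I,\qquad \varepsilon_t=\frac kt+\sqrt{\frac{\ln k}{t}} .$$
If $0\preceq M\preceq\Sigma$ and $M$ has rank at most $k$, then $M=\Sigma^{1/2}T\Sigma^{1/2}$ with $\|T\|_*\le k$. Hence
$$|\operatorname{tr}\Delta M|\le k\,\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|.\tag{2}$$

## 3 A random projection algorithm for spectral criteria

The algorithm is that of [1], with a different criterion in the last step.

> **Algorithm 1.**
> **Input:** $A$, $k$, an admissible $f$, $\varepsilon\in(0,1/3)$, and a $\gamma$-approximation algorithm.
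> **Output:** an indicator matrix $X_{\tilde\gamma}$.
> 1. Choose $t\ge C(k/\varepsilon+\ln k/\varepsilon^2)$, for a sufficiently large absolute constant $C$.
> 2. Draw the $d\times t$ sign matrix $R$.
> 3. Compute $AR$.
> 4. Run the $\gamma$-approximation algorithm on $AR$ and return its answer.

### 3.1 Running time analysis

As in [1], the mailman algorithm [11] computes $AR$ in $O(nd\lceil t/\log d\rceil)$ time. For the log-determinant, the analogue of Lloyd's heuristic reassigns points in the metric $(W_X+\lambda I)^{-1}$. Implemented directly, an iteration takes $O(nt^2+t^3)$ time after the projection, against $O(nd^2+d^3+ndk)$ before it.

## 4 Main Theorem

The value of the criterion is not preserved. For $A=I_n$ we have $F(A,X)\ge(n-k)f(1)$, while $F(AR,X)\le t f(n/t)=o(n)$ as $n\to\infty$. We show that all partitions lose nearly the same amount. Allowing such a common offset is an idea from projection-cost preserving sketches [4].

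**Theorem 1.** *Fix $A$ and an admissible $f$, and let $t\ge Ck$. With probability at least $0.9999$ there is a number $\omega\ge0$ such that all indicator matrices $X$ satisfy*
$$|F(AR,X)+\omega-F(A,X)|\le C\Big(\frac kt+\sqrt{\frac{\ln k}t}\Big)F(A,X).\tag{3}$$
*The constant does not depend on $f$. Consequently, with probability at least $0.9999-\delta_\gamma$, the output of Algorithm 1 satisfies*
$$F(A,X_{\tilde\gamma})\le(1+\varepsilon)\gamma\,F(A,X_{opt}).$$

### Proof of Theorem 1

We expand $F(AR,X)$ in $\Delta$. The nonlinear terms produce the offset and an error of order $k/t$. The main work is to bound the linear term $\operatorname{tr}\Delta H_X$ for all partitions at once. We begin with standard facts.

**Lemma 2.** *Let $M$ be symmetric and let $\Sigma,\Sigma'\succeq0$, all fixed.*

1. *(Hanson–Wright [16].) $\mathbb P(|\operatorname{tr}\Delta M|>u)\le2\exp\big(-ct\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big)$. In particular, $\mathbb E(\operatorname{tr}\Delta M)^4\le C\|M\|_F^4/t^2$.*
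2. *(Covariance estimation [8].) Let $u\ge1$ and $b=\operatorname{tr}\Sigma+u\|\Sigma\|$. With probability at least $1-e^{-u}$, we have $\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|\le C\big(\sqrt{\|\Sigma\|b/t}+b/t\big)$.*
3. *(Second moments, by direct expansion.) $\mathbb E\operatorname{tr}(\Sigma\Delta\Sigma'\Delta)\le2\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma'/t$.*

**Lemma 3.** *Let $\Xi=J^{1/2}\Delta J^{1/2}$ and $\eta=\|\Xi\|$. With probability at least $1-10^{-5}$, at every scale,*
$$\eta\le C\big(\sqrt{(k+\tau)/t}+\tau/t\big).$$

*Proof.* The matrices $J(\lambda)$ commute and decrease with $\lambda$. For $j\ge0$, let $J_j$ be their supremum over the scales with $\tau\le2^jk$. Then $\|J_j\|\le1$ and $\operatorname{tr}J_j\le2^{j+1}k$. Apply Lemma 2(2) to $J_j$ with $u=C2^jk$, and take a union bound over $j$. The claim follows because $J\preceq J_j$ implies $\eta\le\|J_j^{1/2}\Delta J_j^{1/2}\|$. ∎

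**Lemma 4.** *With probability at least $1-2\cdot10^{-5}$, the event of Lemma 3 holds and there is $\omega\ge0$ such that, for all $X$,*
$$\Big|F(AR,X)+\omega-F(A,X)-\int\operatorname{tr}\Delta H_X\,d\nu\Big|\le\frac{Ck}tF(A,X).$$

*Proof.* Fix a scale, and write $H=H_X$ and $\Theta=H^{1/2}\Delta H^{1/2}\succ-I$. The nonzero eigenvalues of $R^\top W_XR$ are those of $W_X+W_X^{1/2}\Delta W_X^{1/2}$. Therefore
$$\operatorname{tr}h_\lambda(R^\top W_XR)=d-\operatorname{tr}\big[(I-H)(I+\Theta)^{-1}\big]=\operatorname{tr}H+\operatorname{tr}\Delta(H-H^2)-Z_X,\tag{4}$$
where $Z_X=\operatorname{tr}[(I-H)\Theta^2(I+\Theta)^{-1}]\ge0$. Define $Z_0$ in the same way, with $A^\top A$ in place of $W_X$.

By (1), we can write $H_X=J^{1/2}T_XJ^{1/2}$ and $H_0=J^{1/2}T_0J^{1/2}$, where $0\preceq T_X\preceq T_0\preceq I$ and $\|T_0-T_X\|_*\le k$. By Lemma 3 and $t\ge Ck$, there is an absolute constant $c_0\ge k/t$ such that $\eta\le1/2$ whenever $\tau\le c_0t$. There are three cases.

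*Case $\tau\le k$.* We have $H\preceq J$ and $H\preceq2\Pi_kH\Pi_k+2N_k$. Thus
$$Z_X\le2\operatorname{tr}(H\Delta H\Delta)\le2\operatorname{tr}(H\Delta J\Delta)\le4\eta^2\operatorname{tr}H+\zeta,$$
where $\zeta=4\operatorname{tr}(N_k\Delta J\Delta)$. The variable $\zeta$ does not depend on $X$, and $\mathbb E\zeta\le Ck\tau/t$ by Lemma 2(3).

*Case $k<\tau\le c_0t$.* Expanding the inverse gives
$$Z_X=\sum_{j\ge2}(-1)^j\big[\operatorname{tr}(\Xi T_X)^j-\operatorname{tr}JT_X(\Xi T_X)^j\big].$$
Replace $T_X$ by $T_0$ one factor at a time. This shows that $|Z_X-Z_0|\le k\sum_{j\ge2}(2j+1)\eta^j\le Ck\tau/t$.

*Case $\tau>c_0t$.* Replacing $W_X$ by $A^\top A$ changes each of $\operatorname{tr}H$ and $\operatorname{tr}h_\lambda(R^\top W_XR)$ by at most $k$. It changes $\operatorname{tr}\Delta(H-H^2)=\operatorname{tr}\Xi(T_X-T_XJT_X)$ by at most $3k\eta$. By (4), again $|Z_X-Z_0|\le Ck\tau/t$.

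Put $\omega(\lambda)=0$ in the first case. In the other two, put $\omega(\lambda)=Z_0$ and $\zeta=0$. At every scale we now have
$$|Z_X-\omega(\lambda)|\le C(k/t)\operatorname{tr}H_X+\zeta .$$
Integrate (4) against $\nu'(d\lambda)=\nu((0,\lambda])\,d\lambda/\lambda$. By Fubini's theorem, $\int h_\lambda\,d\nu'=f$ and $\int(h_\lambda-h_\lambda^2)\,d\nu'=\int h_\lambda\,d\nu$. By (1) and Markov's inequality, $\int\zeta\,d\nu'\le C(k/t)F(A,X_{opt})$ with probability at least $1-10^{-5}$. Take $\omega=\int\omega(\lambda)\,d\nu'$. ∎

The next lemma bounds the linear term for small point sets with arbitrary weights. It uses the determinantal sampling identity of Mutný, Dereziński and Krause [14], followed by a union bound over subsets in the spirit of [12].

**Lemma 5.** *Fix a set $Y$ of at most $\kappa$ points, an orthogonal projector $\Pi$, and an integer $s\ge0$. Let $\Delta'=\Delta-(I-\Pi)\Delta(I-\Pi)$. With probability at least $1-k^{-50(s+1)}$,*
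$$|\operatorname{tr}\Delta'h_\lambda(W)|\le C\varepsilon_t\,(\operatorname{tr}h_\lambda(W)+s)$$
*for all $\lambda>0$ and all nonnegative combinations $W$ of the matrices $(y-y')^\top(y-y')$ with $y,y'\in Y$.*

*Proof.* Write $W=B^\top B$, where the rows of $B$ are multiples of differences $y-y'$. For a set $U$ of rows, let $P_U$ project onto their span. For every symmetric $M$,
$$\det\big(I+B(I+zM)B^\top/\lambda\big)=\sum_U\lambda^{-|U|}\det\big(B_U(I+zM)B_U^\top\big).$$
The logarithmic derivative at $z=0$ shows that $h_\lambda(W)$ is a convex combination of the $P_U$, with weights proportional to $\lambda^{-|U|}\det(B_UB_U^\top)$.

It therefore suffices to show that $|\operatorname{tr}\Delta'P|\le C(r+s)\sqrt{\ln k/t}$ for each of the at most $|Y|^{2r}$ such projectors $P$ of rank $r\ge1$. We have $\operatorname{tr}\Delta'P=\operatorname{tr}\Delta M$ for $M=P-(I-\Pi)P(I-\Pi)$. Here $\|M\|\le1$ and $\|M\|_F^2\le r$. By Lemma 2(1) and $t\ge\ln k$, each bound fails with probability at most $2k^{-cC(r+s)}$. A union bound completes the proof. ∎

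We would like to reduce to a small point set by sampling. Sampling by Euclidean distances is too inaccurate for this, since $W_X$ may have eigenvalues exponentially larger than $\lambda$ while $L_X$ is only of order $k$. The next lemma lets us guess a better metric, one direction at a time, without knowing $X$. It uses the usual sensitivity distribution for $k$-means [9].

**Lemma 6.** *Let $\delta=2^{-17}k^{-4}$. Every finite point set in $\mathbb R^m$ with optimal $k$-means cost $\rho>0$ admits a random unit row vector $v$ such that, for every $X$,*
$$\mathbb P\Big(v^\top v\preceq\frac{16m}{\delta\rho}\,W_X\Big)\ge\delta .$$

*Proof.* Take an optimal $k$-means solution, which has exactly $k$ clusters. Let $e_i$ be the residual of point $i$, and let $n_i$ be the size of its cluster. Draw $i$ and $l$ independently from the distribution
$$\pi_i=\frac12\Big(\frac{\|e_i\|^2}\rho+\frac1{kn_i}\Big).$$
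Let $v$ be the direction of $x_i-x_l$, chosen arbitrarily if this difference is zero. Call the pair *far* if it lies in one cluster of $X$ and $\|x_i-x_l\|^2\ge\frac\rho2\max\{\pi_i,\pi_l\}$. Put $\alpha=1/(256k^2)$, so that $\alpha^2=2\delta$. We claim that the pair is far with probability at least $\alpha^2$.

Suppose not. In each cluster of $X$ of $\pi$-mass at least $\alpha$, sort the points by increasing $\pi_i$ and take the shortest prefix of mass at least $\alpha$. By averaging, this prefix contains a point $l$ whose far partners have mass less than $\alpha$. The points preceding $l$ also have mass less than $\alpha$. Every other point $i$ of the cluster satisfies $\|x_i-x_l\|^2<\rho\pi_i/2$, and we call it *covered*. Let $\mathcal Z$ be the set of the at most $k$ chosen points $x_l$. Over all clusters, the uncovered points have mass at most $2k\alpha=1/(128k)$.

Since $\pi_i\ge1/(2kn_i)$, at least half of each optimal cluster is covered. For a covered point $i$, the squared distance from its optimal center to $\mathcal Z$ is at most $2\|e_i\|^2+\rho\pi_i$. Averaging over the covered points of that cluster bounds this squared distance by $6\rho/n_i$. Hence every point satisfies
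$$\operatorname{dist}(x_i,\mathcal Z)^2\le2\|e_i\|^2+12\rho/n_i\le24k\rho\pi_i .$$
The centers $\mathcal Z$ then have cost at most $\rho/2+24\rho/128<\rho$. This contradiction proves the claim.

Let $\bar x_i$ be the mean of the $X$-cluster of $i$, and put $\ell_i=(x_i-\bar x_i)W_X^\dagger(x_i-\bar x_i)^\top$. Since $\sum_i\ell_i\le m$, the points with $\ell_i>2m\pi_i/\delta$ have mass at most $\delta/2$. So with probability at least $\delta$, the pair is far and contains no such point. In that case $x_i-x_l$ lies in the range of $W_X$, and
$$(x_i-x_l)W_X^\dagger(x_i-x_l)^\top\le\frac{8m}\delta\max\{\pi_i,\pi_l\}\le\frac{16m}{\delta\rho}\|x_i-x_l\|^2 .$$
This is equivalent to the stated inequality. ∎

We can now bound the linear term for an arbitrary point set. The use of a sample inside the analysis of a projection follows Charikar and Waingarten [3]. The iteration in Step 3 resembles adaptive sampling [6].

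**Proposition 7.** *Let $m=k+2k^4$, and fix $0<\mu\le\rho$ with $\tau(\mu)\le k^2$. With probability at least $1-k^{-18}$, the inequality*
$$|\operatorname{tr}\Delta H_X(\lambda)|\le|\operatorname{tr}\Delta N_m(\lambda)|+C\varepsilon_tL_X(\lambda)\tag{5}$$
*holds*

* *(a) for all $X$ and all $\lambda\ge\mu$, if $\mu=\rho$;*
* *(b) for $\lambda=\mu$ and all $X$ with $L_X(\mu)\le k^2$, if $\mu<\rho$.*

*Proof.* Put $\Pi=\Pi_m$ and $G=A(I-\Pi)$, and let $g_i$ be the rows of $G$. Define $\Delta'$ as in Lemma 5. From $2k^4h_\mu(a_{m+1})\le\tau(\mu)\le k^2$ we get $\|G\|^2\le\mu/k^2$. Using (1), for every $\lambda\ge\mu$,
$$\|G\|_F^2\le2\lambda\tau(\lambda)\le2\lambda L_X(\lambda),\qquad \mu\le2\lambda L_X(\lambda).\tag{6}$$
In particular, $\|G\|_F^2\le2k^2\mu$.

*Step 1: replacing $\Delta$ by $\Delta'$.* The matrix $N_m-(I-\Pi)H_X(I-\Pi)$ has rank at most $k$ and lies between $0$ and $G^\top G/\lambda$. Apply (2), then Lemma 2(2) with $\Sigma=G^\top G$ and $u=20\ln k$, and then (6). With probability at least $1-k^{-20}$, for all $X$ and all $\lambda\ge\mu$,
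$$|\operatorname{tr}(\Delta-\Delta')H_X|\le|\operatorname{tr}\Delta N_m|+\frac k\lambda\|G\Delta G^\top\|\le|\operatorname{tr}\Delta N_m|+C\varepsilon_tL_X .$$
It remains to bound $\operatorname{tr}\Delta'H_X$.

*Step 2: test vectors.* Let $v_1,\dots,v_m$ be an orthonormal basis of the range of $\Pi$. Let $\mathcal T$ consist of the $2m$ column vectors $\psi_j^\pm=v_j\pm\sqrt t\,(2I-\Pi)\Delta v_j$. For every symmetric $H$,
$$\operatorname{tr}\Delta'H=\frac1{4\sqrt t}\sum_{j}\big[(\psi_j^+)^\top H\psi_j^+-(\psi_j^-)^\top H\psi_j^-\big].\tag{7}$$
By Lemma 2(1), $\mathbb E(x\psi_j^\pm)^4\le C\|x\|^4$ for every fixed row vector $x$. By Markov's inequality, with probability at least $1-k^{-20}$, all $\psi\in\mathcal T$ satisfy
$$\|\Pi\psi\|^2\le\kappa,\qquad\|G\psi\|^2\le\kappa\mu,\qquad\sum_{i:\,g_i\neq0}\frac{(g_i\psi)^4}{\|g_i\|^2}\le\kappa\mu.\tag{8}$$
It follows from (6) and (8) that
$$\psi^\top H_X\psi\le2\|\Pi\psi\|^2\operatorname{tr}H_X+2\|G\psi\|^2/\lambda\le\kappa L_X.\tag{9}$$

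*Step 3: a random set $Y$ that is independent of $X$ and $R$.* Identify the range of $\Pi$ with $\mathbb R^m$, and put $\Gamma=96k^2m/\delta$. Start with $B=\mu I_m$. While the rows of $A\Pi B^{-1/2}$ have optimal $k$-means cost above $\Gamma$, draw $v$ from Lemma 6 for these rows and update
$$B\leftarrow B^{1/2}(I+3v^\top v)B^{1/2}.$$
If the process has not stopped after $k^2$ updates, put $Y=\emptyset$. Otherwise we obtain a decomposition $x_i=c_i+e_i+g_i$. Here $c_i$ and $e_i$ lie in the range of $\Pi$, the $c_i$ take at most $k$ values, and $\sum_i\|e_iB^{-1/2}\|^2\le\Gamma$. Set
$$\sigma_i=\|e_iB^{-1/2}\|^2+\|g_i\|^2/\mu,\qquad\text{so that}\quad\sum_i\sigma_i\le2\Gamma .$$
Include each $i$ in a sample $S$ independently with probability $p_i=\min\{1,K\sigma_i\}$, where $K=k^C$ is chosen in Step 5. Let $Y$ consist of the centers $c_i$ and the sampled points.

Given $R$, call $Y$ *$s$-bad* if $|Y|\le k+20K\Gamma$ and the conclusion of Lemma 5 fails for $Y$ and $s$. Note that $\delta\ge k^{-21}$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-k^{-20}$ over $R$,
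$$\mathbb P_Y(Y\text{ is }s\text{-bad})<\delta^s/2\qquad\text{for all integers }s\ge0.\tag{10}$$
Fix an $R$ that satisfies Step 1, (8) and (10). This excludes probability at most $3k^{-20}\le k^{-18}$. Fix also $X$ and $\lambda$ as in the statement. Put $s=0$ in case (a) and $s=\lfloor L_X(\mu)\rfloor$ in case (b). All remaining probabilities refer to the construction of $Y$.

*Step 4: the metric fits $X$ with probability at least $\delta^s$.* Let $W'$ be the compression of $W_X$ to the range of $\Pi$. We claim that, with this probability, the process stops with
$$B\preceq\mu I+W'.\tag{11}$$
In case (a) the initial cost is at most $1$, so the process stops at once.

In case (b), call an update successful if the event of Lemma 6 holds for $X$. Given the past, this has probability at least $\delta$. A successful update adds to $B$ a matrix that is at most $\frac{48m}{\delta\Gamma}W'=W'/(2k^2)$, and it multiplies $\det B$ by $4$. So if the first $j\le2k^2$ updates succeed, then (11) holds and
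$$j\ln4\le\ln\det(I+W'/\mu)\le L_X(\mu).$$
The first $s+1$ updates therefore cannot all succeed. Since any further update would succeed with positive probability, a run of successes must stop within $s$ updates. The claim follows.

*Step 5: the sample represents $X$.* Condition on an outcome of the process that satisfies (11). For $\psi\in\mathcal T$ and a triple $z=(\alpha,u,b)$, put $w=\alpha\psi-u$ and
$$y_i(z)=x_iw-(Xb)_i,\qquad q(z)=\sum_iy_i(z)^2+\mu\|u\|^2+\mu\alpha^2 .$$
The quadratic form $q$ is positive definite. Let $r_i=e_i+g_i$.

By the Cauchy–Schwarz inequality, $(g_iw)^2\le\big(\|g_i\|^2+(g_i\psi)^2\big)q(z)/\mu$. By (11) and (8),
$$(e_iw)^2\le\sigma_i\Big(\mu\|\Pi w\|^2+\big(\|Aw-Xb\|+\|Gw\|\big)^2\Big)\le\kappa\sigma_i\,q(z).$$
Hence, for every $\psi$,
$$(r_iw)^2\le\sigma_i^+q(z),\qquad\text{where }\ \sigma_i^+=\kappa\Big(\sigma_i+\sum_{\psi\in\mathcal T}(g_i\psi)^2/\mu\Big).\tag{12}$$
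By (8), both $\sum_i\sigma_i^+$ and $\sum_{i:\,\sigma_i>0}(\sigma_i^+)^2/\sigma_i$ are at most $\kappa$. Also, $\sigma_i=0$ implies $\sigma_i^+=0$.

Choose $\theta=k^{-C}$ so small that, by (6) and (9), $m\theta(\psi^\top H_X\psi+\mu/\lambda)\le L_X$ for all $\psi$. Put $\beta=(\theta/6k)^2$. Group the points into at most $k^2$ *cells* according to their $X$-cluster and their center $c_i$. Call a point $i$ in a cell $\mathcal C$ *light* if $\sigma_i^+\le\beta/|\mathcal C|$, and *heavy* otherwise. The light points satisfy $\sum\sigma_i^+\le k^2\beta$.

We modify the data in two ways, keeping the labels given by $X$.

First, move each light point to its center $c_i$. By (12), this changes $\sqrt{q(z)}$ by at most $k\sqrt{\beta q(z)}$. So it changes $q(z)$ by at most $\theta q(z)/2$.

Second, give each heavy point the weight $\mathbf 1[i\in S]/p_i$. The functional $y_i(z)-r_iw$ is the same for all $i$ in a cell $\mathcal C$. Summing over the cell and using (12) bounds its square by $\kappa q(z)/|\mathcal C|$. A heavy point therefore satisfies $y_i(z)^2\le\kappa\sigma_i^+q(z)$. In a basis that is orthonormal for $q$, the reweighting changes the form by a sum of independent centered matrices of rank at most one. The expected squared Frobenius norm of this sum is at most
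$$\sum_{i\text{ heavy},\ p_i<1}\frac{(\kappa\sigma_i^+)^2}{K\sigma_i}\le\frac\kappa K ,$$
where $\kappa$ does not depend on $K$. Choose $K=k^C$ large enough. Then, with probability at least $0.9$, the modified form $\hat q$ satisfies $|\hat q-q|\le\theta q$ for every $\psi\in\mathcal T$.

Let $\hat W$ be the weighted within-cluster scatter matrix of the modified data, and put $\hat H=h_\lambda(\hat W)$. The points of positive weight lie in $Y$, so $\hat W$ has the form required in Lemma 5.

Add $(\lambda-\mu)\|u\|^2$ to both forms, set $\alpha=1$, and minimize over $b$ and $u$. The two minima are $\lambda\psi^\top H_X\psi+\mu$ and $\lambda\psi^\top\hat H\psi+\mu$. They agree within a factor $1\pm\theta$. By (7) and the choice of $\theta$,
$$|\operatorname{tr}\Delta'(\hat H-H_X)|\le L_X/\sqrt t.\tag{13}$$

*Step 6: conclusion.* Let $V=\sum_{i\text{ light}}r_i^\top r_i$. Taking $\alpha=0$ in (12) and minimizing over $b$ gives $r_i(W_X+\mu I)^{-1}r_i^\top\le\sigma_i^+$. Thus $\operatorname{tr}V(W_X+\mu I)^{-1}\le1$.

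Measuring scatter about the original cluster means can only increase it, so $\mathbb E\hat W\preceq2W_X+2V$. The function $\operatorname{tr}h_\lambda$ is monotone and concave, and $h_\lambda'(x)\le1/(x+\lambda)$. Hence
$$\mathbb E\operatorname{tr}\hat H\le2\operatorname{tr}H_X+2\operatorname{tr}V(W_X+\lambda I)^{-1}\le2\operatorname{tr}H_X+2\big(\|H_X\|+\mu/\lambda\big)\le8L_X .$$
Also $\mathbb E|S|\le2K\Gamma$. Removing the conditioning, with probability at least $0.7\,\delta^s$ we have (13), $\operatorname{tr}\hat H\le80L_X$, and $|S|\le20K\Gamma$. By (10), some such outcome is not $s$-bad. For that outcome,
$$|\operatorname{tr}\Delta'H_X|\le C\varepsilon_t(80L_X+s)+L_X/\sqrt t\le C\varepsilon_tL_X .$$
Together with Step 1, this proves (5). ∎

### 4.1 The proof of Eqn. (3) of Theorem 1

By Lemma 4, it suffices to show that $\int|\operatorname{tr}\Delta H_X|\,d\nu\le C\varepsilon_tF(A,X)$ for all $X$. If $\rho=0$, then $A$ has at most $k$ distinct rows, and this follows from Lemma 5 with $\Pi=I$ and $s=0$. So let $\rho>0$.

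Since $\tau(\rho)\le\sum_{i>k}a_i/\rho\le1$, Proposition 7(a) gives (5) at all scales $\lambda\ge\rho$ on a single event.

For the smaller scales we also need a crude bound. Write $H_X=N_k+\Pi_kH_0-(H_0-H_X)$. By (2) and Lemma 3,
$$|\operatorname{tr}\Delta H_X|\le|\operatorname{tr}\Delta N_k|+2k\eta\le|\operatorname{tr}\Delta N_k|+C\varepsilon_t\tau+Ck^2/\sqrt t.\tag{14}$$
If $L_X>k^2$, the last two terms are at most $C\varepsilon_tL_X$.

Call a scale $\lambda<\rho$ *exceptional* if (5) fails there for some $X$ with $L_X\le k^2$. Such an $X$ can exist only if $\tau\le k^2$. So by Proposition 7(b), each scale is exceptional with probability at most $k^{-18}$. At exceptional scales we use (14). Altogether, for all $X$ and $\lambda$,
$$|\operatorname{tr}\Delta H_X|\le C\varepsilon_tL_X+\xi,\qquad \xi=|\operatorname{tr}\Delta N_k|+|\operatorname{tr}\Delta N_m|+\frac{Ck^2}{\sqrt t}\mathbf 1[\lambda\text{ is exceptional}].$$
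The variable $\xi$ does not depend on $X$. By Lemma 2(1) and (1),
$$\mathbb E\xi\le C\big(\tau+\mathbf 1[\lambda<\rho]\big)/\sqrt t\le C\varepsilon_tL_{X_{opt}} .$$
Markov's inequality gives $\int\xi\,d\nu\le C\varepsilon_tF(A,X_{opt})$ with probability at least $1-10^{-5}$. The failure probabilities sum to less than $10^{-4}$, which proves (3).

Finally, the choice of $t$ in Algorithm 1 makes the relative error in (3) at most $\varepsilon/3$. Since $\omega\ge0$ and $\gamma\ge1$,
$$(1-\tfrac\varepsilon3)F(A,X_{\tilde\gamma})\le F(AR,X_{\tilde\gamma})+\omega\le\gamma\big(F(AR,X_{opt})+\omega\big)\le\gamma(1+\tfrac\varepsilon3)F(A,X_{opt}).$$
This gives the second statement of the theorem. ∎

## 5 Lower bounds

A distribution on $d\times t$ matrices $R$ *preserves clustering within a factor $\phi$* if, for every $A$, with probability at least $0.9999$ every minimizer of $F(AR,\cdot)$ is a $\phi$-approximation for $A$. We allow any distribution with $\|R\|_F^2=d$. Sign matrices satisfy this normalization, and for Schatten norms it is no restriction. In this section constants may depend on $f$.

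**Theorem 8.** *Let $f(s)=\ln(1+s/\lambda)$, or let $f(s)=s^{p/2}$ with $0<p<2$. Let $d$ be sufficiently large in terms of the other parameters.*

1. *For $\varepsilon\le c$, the factor $1+\varepsilon$ requires $t\ge c\,(k/\varepsilon+\ln k/\varepsilon^2)$.*
2. *Every constant factor $\phi$ requires $t\ge c_\phi k$.*

*Proof.* By scaling we may take $\lambda=1$. We use random inputs built from independent rows $u_i\sim N(0,I/d)$. As $d\to\infty$, their Gram matrix tends to the identity in probability.

*The term $\ln k/\varepsilon^2$.* Take the $k+1$ points $0,u_1,\dots,u_k$, and multiply $u_j$ by $\sqrt{1-\alpha}$ for a uniformly random $j$. Choose $\alpha=C\varepsilon\le1/2$ so that $f(1/2)\ge(1+2\varepsilon)f((1-\alpha)/2)$. Every partition merges some pair. With probability $1-o(1)$, the only $(1+\varepsilon)$-approximation merges exactly $0$ and $u_j$. So $j$ can be recovered from $AR$ with probability at least $0.99$.

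Given $R$ and $j$, the law of $AR$ has Kullback–Leibler divergence at most $\frac t2(-\alpha-\ln(1-\alpha))\le t\alpha^2$ from its law when no row is shortened. Fano's inequality gives $t\alpha^2\ge\frac12\ln k$.

*The term $k/\varepsilon$.* By the previous bound we may assume $k\ge6$. Let $r=\lfloor k/3\rfloor$, and define $a\ge1$ by $f(a)=rf(1)/(1+3\varepsilon)$. Take $k-r$ widely spaced sites on a line in an independent Gaussian direction. Place one of the following at each site $z$:

* at $r$ sites, a *parallel* pair $z\pm\sqrt{a/(2r)}\,u_0$;
* at $r$ sites, a *free* pair $z\pm u_i/\sqrt2$, for $i=1,\dots,r$;
* at each remaining site, a single point.

Since $f$ is unbounded, a large enough spacing ensures that, with probability $1-o(1)$, no near-optimal partition of $A$ or of $AR$ joins different sites. Such a partition splits at most $r$ pairs. If it leaves a fraction $x$ of the parallel pairs unsplit, it leaves at least $(1-x)r$ free pairs unsplit. Its cost on $A$ is then at least $\Phi(x)-o(1)$, where
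$$\Phi(x)=f(xa)+(1-x)rf(1).$$
The optimum is at most $\Phi(1)+o(1)=f(a)+o(1)$.

For our functions there is $c_1>0$ such that $f(a/2)\ge(\frac12+c_1)f(a)$ for all $a\ge1$. So the concave function $\Phi$ satisfies $\Phi(0)=(1+3\varepsilon)f(a)$ and $\Phi(\frac12)\ge(1+c_1)f(a)$. For $\varepsilon\le c_1/3$, every $(1+\varepsilon)$-approximation therefore has $x\ge1-\varepsilon/c_1$. If $\|u_0R\|\ge1$, its cost on $AR$ is at least
$$f(xa)\ge xf(a)\ge(1-C\varepsilon)\,rf(1).\tag{15}$$

Compare this with the partition that splits all the parallel pairs. Its cost on $AR$ is $\operatorname{tr}f(Q)$, where $Q$ is the Gram matrix of $u_1R,\dots,u_rR$. Append zero columns to $R$ so that $t\ge r$; this is harmless for small $\varepsilon$. Given $R$, we can write $Q=\sum_{l\le t}\sigma_l\,g_lg_l^\top$. Here the $g_l\in\mathbb R^r$ are independent standard Gaussian vectors, and the weights $\sigma_l\ge0$ sum to one.

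The quantity $\mathbb E\|Q-I\|_*$ is convex and symmetric in the weights, so it is smallest when they are equal. For equal weights, the standard Wishart estimates are $\mathbb E\operatorname{tr}(Q-I)^2\ge r^2/t$ and $\mathbb E\operatorname{tr}(Q-I)^4\le Cr^3/t^2$. Hölder's inequality then gives $\mathbb E\|Q-I\|_*\ge cr\sqrt{r/t}$.

The Carbery–Wright inequality [2] states that $\mathbb P(\|P\|\le\theta\,\mathbb E\|P\|)\le C\sqrt\theta$ for every nonzero quadratic polynomial $P$ in Gaussian variables with values in a normed space. Hence $\|Q-I\|_*\ge cr\sqrt{r/t}$, except with probability $1/120$.

A centered weighted sum $Z$ of independent $\chi^2$ variables has $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality, it takes each sign with probability at least $1/60$. Since $u_0$ is independent of $Q$ given $R$, with probability at least $\frac1{60}\cdot\frac1{120}>10^{-4}$ we have
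$$\|u_0R\|\ge1,\qquad\operatorname{tr}Q\le r,\qquad\|Q-I\|_*\ge cr\sqrt{r/t}.$$
Let $\chi(x)=x^2/(1+|x|)$, which is even and convex. Since $f''<0$, we have $f(s)\le f(1)+f'(1)(s-1)-c\chi(s-1)$ for all $s\ge0$. On the event above, Jensen's inequality gives
$$\operatorname{tr}f(Q)\le rf(1)-cr\,\chi(\|Q-I\|_*/r)\le(1-cr/t)\,rf(1).$$
If $t\le cr/\varepsilon$, this is smaller than (15). Then no minimizer for $AR$ is a $(1+\varepsilon)$-approximation for $A$.

*Constant factors.* We may again assume $k\ge6$. Use the same input with $f(a)=rf(1)/(4\phi)$. Every $\phi$-approximation now has $x\ge1/2$. When $\|u_0R\|\ge1$, it costs at least $rf(1)/(8\phi)$ on $AR$. When $\operatorname{tr}Q\le r$, the competing partition costs at most $tf(r/t)$, because $Q$ has rank at most $t$. Both events hold with probability at least $1/3600$. Since $f(s)/s\to0$ as $s\to\infty$, the second cost is smaller whenever $t\le c_\phi r$. ∎

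### 5.1 A note on Schatten norms with $p>2$

Theorem 1 does not extend to $p>2$, even if the projected points are clustered by a different method.

**Proposition 9.** *Let $f(s)=s^{p/2}$ with $p>2$. Suppose that $R$ is drawn independently of $A$, and that for every $A$ some procedure computes a $\phi$-approximation from $R$ and $AR$ with probability at least $1/2$. Then $t\ge c\,\phi^{-2/p}d^{1-2/p}$.*

*Proof.* Let $n=100\max\{d,k\}$, $s^2=d/(100t)$ and $A=s\,yv+G$. Here $y\in\{\pm1\}^n$ is uniform, $v$ is a uniform unit row vector, and $G$ is a standard Gaussian matrix. Let $U$ be an orthonormal basis of the range of $R$, and put $\xi=s^2\|vU\|^2$. Then $\mathbb E\xi\le0.01$.

Given $R$, $v$ and $AU$, the signs $y_i$ are independent, with means $m_i=\tanh(s\langle x_iU,vU\rangle)$. We have $\mathbb Em_i^2\le\mathbb E\min\{1,\xi+\xi^2\}\le0.02$. So the output $X$ satisfies $\mathbb E\|X^\top y\|^2\le0.02n+k\le0.03n$.

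With probability at least $0.9$, we therefore have $\|(I-XX^\top)y\|^2\ge n/2$ and $\|G\|\le3\sqrt n$. In that case $\|A-XX^\top A\|\ge(s/\sqrt2-3)\sqrt n$, while the partition given by $y$ costs at most $d(3\sqrt n)^p$. Hence $s/\sqrt2-3\le3(\phi d)^{1/p}$, which gives the claim. ∎
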